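# Max-Flow with Real Capacities in a Near-Linear Number of Rounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Goldberg's algorithm lets the $n$ vertices of a network compute a maximum flow in $O(n^2)$ rounds with $O(n^3)$ messages, whatever the capacities are. We give a randomized algorithm that computes an exact maximum flow in a connected directed network with arbitrary positive real capacities in $n\log^{O(1)}n$ rounds with $n^2\log^{O(1)}n$ messages. As a function of $n$, the number of rounds is optimal up to logarithmic factors. The same bounds hold for minimum-cost circulation with polynomially bounded integer costs.

The network is synchronous, and a message holds $O(\log n)$ bits and $O(1)$ numbers. For integer capacities at most $U$, messages of $O(\log nU)$ bits suffice, and neither bound depends on $U$. Local computation and local memory are unrestricted. In particular, we do not retain Goldberg's constant storage per edge.

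**Keywords:** network flow, distributed algorithm, round complexity, randomized algorithm.

## 1. Historical Background

Shiloach and Vishkin [SV 1982] and Goldberg [Gold 1985] gave max-flow algorithms that can be run by processors placed at the vertices of the network. Both take $O(n^2)$ rounds and $O(n^3)$ messages. Goldberg's needs only constant storage per edge, and it grew into the push-relabel method [GT 1988]. Cheriyan and Maheshwari [CM 1989] lowered the message count to $O(n^2\sqrt m)$, where $m$ is the number of arcs. One can also collect the whole network at one vertex in $O(m)$ rounds. None of these bounds depends on the capacities.

Later improvements give up either this independence or exactness. On undirected networks of diameter $d$, a near-maximum flow can be found in $(\sqrt n+d)n^{o(1)}$ rounds [GKK+ 2015]. For exact flows with integer capacities at most $U$, de Vos [dV 2023], improving on [FGL+ 2021], obtains $n^{1/2+o(1)}(\sqrt n+d)\log^3U$ rounds. To our knowledge, no subquadratic bound independent of the capacities has been published for dense networks. Even with shared memory, the recent strongly polynomial algorithm of [KP 2026] has depth $\tilde O(m)$. Here $\tilde O$ hides powers of $\log n$.

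We show that $\tilde O(n)$ rounds and $\tilde O(n^2)$ messages suffice, with high probability, for all capacities and all diameters (Theorems 2 and 3). On a path, the flow on the first arc depends on the capacity of the last, so $\Omega(n)$ rounds are necessary in the worst case. Like Goldberg, we treat local computation as free. Unlike him, we use randomization and do not restrict local memory.

The algorithm generates $\tilde O(n)$ random *events*, each described by $O(\log n)$ bits, and these determine optimal vertex labels. Announcing each event before generating the next would cost $d$ rounds per event. The main idea is a hierarchy of Gaussian perturbations that lets a region of diameter about $2^j$ generate $2^j$ events without hearing from the rest of the network.

Several ingredients are known. Perturbed optimization comes from online learning [KV 2005], [ALST 2014]. Growing a matrix and charging the growth to its determinant is standard there [HAK 2007], and [Wei 2026] does this with the perturbation itself. Exchanging a few constraints on the dual solution in place of the graph is the idea of the matching protocol of [BBE+ 2022]. Running ahead and discarding invalid work is Jefferson's virtual time [Jeff 1985]. Other tools are credited where they are used.

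## 2. Definitions and Notation

Let $G=(V,E)$ be a directed graph without loops or parallel arcs, connected when directions are ignored. Arc $e$ has a real capacity $c_e>0$ and an integer cost $a_e$ with $|a_e|\le n^{O(1)}$. Each vertex is a processor with an $O(\log n)$-bit name that knows its incident arcs, and one processor is designated to start. In each round, a processor may send each neighbor $O(\log n)$ bits and $O(1)$ real numbers. At the end it must know the flow on its incident arcs. The only real numbers we send are linear forms in the capacities and readings of random clocks.

For $X\subseteq V$, let $\mathbf R_0(X)$ be the space of vectors on $X$ with sum zero. We call them *forces*. A *labeling* is a function on $X$ considered up to an additive constant, so the gradient of a function on $\mathbf R_0(X)$ is a labeling. Put $\chi_{uv}=\mathbf 1_u-\mathbf 1_v$ and $y(u,v)=y_u-y_v$. For $e=(u,v)$ we also write $\chi_e$ and $y(e)$. The *divergence* of a flow $f$ is $\sum_e f_e\chi_e$. A *circulation* has divergence zero and satisfies $0\le f_e\le c_e$.

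We take $n$ large and put $K=\lceil\log_2n\rceil$ and $\Gamma=K^6$. "Polynomial" means $n^{O(1)}$, and $\varepsilon$ denotes a quantity $n^{-\omega(1)}$.

**Claim 1:** Up to an error probability $O(1/n)$, both problems reduce to finding a minimum-cost circulation $f^*$ under the following promise. There is an integer labeling $y^*$, with all $|y^*(u,v)|$ at most a known polynomial $W$, such that

$$y^*(e)>a_e\Rightarrow f^*_e=c_e,\qquad y^*(e)<a_e\Rightarrow f^*_e=0,\tag{1}$$

and the arcs with $y^*(e)=a_e$ form a forest.

**Proof:** For max-flow, set all costs to zero and add a return path from sink to source with total cost $-1$ and capacity $\sum_ec_e$. Its new vertices are simulated along a path of the network. This at most doubles $n$, and each link carries at most three arcs.

Following [GSW 2012], replace $a_e$ by $(n+1)(2n^5a_e+r_e)$, with $r_e$ uniform in $\{1,\dots,n^4\}$. Negative residual cycles stay negative, so every new optimum is an old optimum. If the new optimum is not unique, some arc is at one of its bounds in one optimum and not at that bound in another. With the other costs fixed, this happens for at most one value of $r_e$ per bound. So the optimum $f^*$ is unique with probability $1-O(m/n^4)$.

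The arcs strictly between their bounds then form a forest. Every simple residual cycle using any other arc has cost at least $n+1$. Lower the residual cost of those other arcs by 1, which creates no negative cycle. Let $y^*_u$ be the least cost of a residual walk starting at $u$. •

A *region* is a connected set $Q$ of arcs, with vertex set $V(Q)$. We use a tree of regions with levels $0,\dots,K$. The root is $E$, and the children of a region partition it. Regions of level 0 are *leaves* and the others are *inner*. For a leaf $C$, put $\partial C=V(C)$. For an inner region $R$, let $\partial R$ consist of the vertices of $R$ that also meet an arc outside $R$. Let $I_R\supseteq\partial R$ be the union of $\partial Q$ over the children $Q$ of $R$.

**Claim 2:** In $\tilde O(n)$ rounds and $\tilde O(n^2)$ messages one can construct such a tree with the following properties. Each region of level $j$ has a spanning tree of depth $\tilde O(2^j)$. The regions of level $j$ satisfy $\sum|V(Q)|=O(n)$ and $\sum|\partial Q|=O(n/2^j)$. Every processor knows all these spanning trees.

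**Proof:** We use ball growing [Awer 1985]. Given a family of vertex sets and $\beta\le1$, choose a vertex of a remaining set. Let $B_r$ be the ball of $r$ hops around it in the remaining family. Take the least $r$ with $|B_{r+1}|\le(1+\beta)|B_r|$, so that $r=O(K/\beta)$. Remove all sets meeting $B_r$ as one group, and repeat. The vertices of $B_r$ never appear again, so the groups have total size at most $1+\beta$ times the number of vertices.

Apply this to the arcs with $\beta=1$ to obtain the leaves. Growing one ball at a time, layer by layer, takes $O(nK^2)$ rounds and $O(m+nK^2)$ messages. Broadcast the spanning trees of the leaves, which have $O(n)$ edges in all.

The rest is computed locally. For $j=K-1,\dots,1$, split each region of level $j+1$, viewed as a family of leaves, using $\beta=2^{-j}$. At level $j\ge1$ this gives $\sum|V(Q)|\le n\prod_{i\ge j}(1+2^{-i})\le n+4n/2^j$. Hence $\sum|\partial Q|\le8n/2^j$. •

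In a connected undirected graph $H$ with nonnegative edge lengths, the *cost* of a flow is the sum over edges of length times absolute flow. Let $|b|_H$ be the least cost of a flow with divergence $b$.

**Claim 3:** Let $H$ have at most $n$ vertices, and let $X$ be a possibly empty set of them. There is a linear map taking each force $b$ to a flow of cost $O(K)|b|_H$ whose divergence agrees with $b$ outside $X$. This flow is zero if $b$ vanishes outside $X$.

**Proof:** Merge $X$ into one vertex and contract the edges of length zero. By [FRT 2004], the resulting metric is dominated by a random tree metric that stretches each distance by $O(K)$ in expectation. Route $b$ in the tree, replace tree edges by shortest paths, and average over the trees. Complete the flow along a fixed spanning forest of the zero-length edges. •

## 3. Algorithm Description

We first describe a random process in continuous time. Section 5.2 shows how the network simulates it.

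Each leaf holds labels for its vertices, and the labels suggest a flow. Two kinds of event correct the labels. A *kink* reports an arc whose flow is in doubt, and a *push* reports a piece of the imbalance of the suggested flow. Labels are expected values of the solution of a perturbed optimization problem. The perturbations are never sampled, since all expectations over them are computed locally.

The perturbation on the boundary of a region of level $j$ is kept so strong that $2^j$ events inside barely move the boundary labels. This costs about $2^j$ per boundary vertex in our potential function. By Claim 2, that is $\tilde O(n)$ per level.

**State.** Each region $Q$ other than the root has:

- a force $w_Q\in\mathbf R_0(\partial Q)$;
- a positive definite operator $L_Q$ on $\mathbf R_0(\partial Q)$, defining the norm $\|h\|_Q=\langle h,L_Q^{-1}h\rangle^{1/2}$;
- a subspace $S_Q$ spanned by vectors $\chi_{uv}$. The pair $u,v$ is *settled* in $Q$ if $\chi_{uv}\in S_Q$.

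A leaf $C$ also has a convex function $M_C$ of its labelings. An inner region $R$ has a queue, a counter, and a *splitting rule*. The rule assigns to each $x\in\mathbf R_0(\partial R)$ forces $\lambda_Q(x)\in\mathbf R_0(\partial Q)$, one for each child, such that

$$\textstyle\sum_Q\lambda_Q(x)-x\in S_R .\tag{2}$$

At the root, $x$ and $S_R$ are zero.

Let $\zeta_Q,\zeta'_Q$ be independent centered Gaussians with covariance $L_Q$. Define, from the leaves up,

$$\varphi_C(x)=\max\{\langle x,y-y^*\rangle-M_C(y)+M_C(y^*):\ \text{all }|y(u,v)|\le2W,\ \ y-y^*\perp S_C\},$$

$$\psi_Q(p)=\mathbf E\,\varphi_Q(p+\zeta'_Q),\qquad F_Q(\lambda)=\mathbf E\,\psi_Q(\lambda+w_Q+\zeta_Q),\qquad \varphi_R(x)=\sum_{Q\text{ child of }R}F_Q(\lambda_Q(x)).$$

The Remark below explains why the algorithm need not know $y^*$. Define random forces from the root down by

$$x_{\rm root}=0,\qquad\lambda_Q=\lambda_Q(x_R),\qquad x_Q=\lambda_Q+w_Q+\zeta_Q+\zeta'_Q .$$

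The *potential* is $\Psi=\varphi_{\rm root}(0)=\sum_C\mathbf E\,\varphi_C(x_C)$. It is nonnegative, because $y=y^*$ is allowed in each maximum.

A leaf is always *balanced*. An inner region is balanced if its children are, and if for every $x$ its splitting minimizes $\sum_QF_Q(\lambda_Q)$ subject to (2). We take the minimizer of least norm. For balanced $Q$ and $u,v\in\partial Q$, put

$$Y_Q=y^*+\nabla\psi_Q(\lambda_Q+w_Q+\zeta_Q),\qquad\mu_Q=\mathbf E\,Y_Q,\qquad\delta_Q(u,v)=\mathbf E\,|Y_Q(u,v)-\mu_Q(u,v)| .$$

Thus $\mu_Q$ is a labeling and $\delta_Q$ is a pseudometric. On a settled pair, $Y_Q(u,v)=y^*(u,v)$ and $\delta_Q(u,v)=0$.

**Operations.** Put $T=(nW)^{10}$. Figure 1 uses the operations below, each of which has a *site*.

- KINK, with site $C$, adds a function to $M_C$.
- DELIVER$(R)$, with site $R$, adds each queued force to the $w_Q$ of the child it is addressed to, and empties the queue.
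- BALANCE$(R)$, with site $R$, replaces the splitting rule by the minimizing one.
- HEAT$(Q,u,v)$ adds $hh^{\mathsf T}$ to $L_Q$, where $h=\chi_{uv}/(K^2\|\chi_{uv}\|_Q)$. Its site is the parent of $Q$.
- SETTLE$(Q,u,v)$ adds $\chi_{uv}$ to $S_Q$ and, if $Q$ is inner, balances $Q$ again. Its site is the parent of $Q$.

An operation with site $R$ changes $\varphi_R$ by some function $D$ and leaves the law of $x_R$ unchanged. It changes $\Psi$ by $\mathbf E D(x_R)$. Its *charge* is the *spread* $\mathbf E|D(x_R)-\mathbf ED(x_R)|$. The change it causes in $\varphi_Q$, for an ancestor $Q$, is a conditional expectation of $D(x_R)$, and so has no larger spread.

Each event also has a site, and has charge 1. The counter of $R$ is the total charge of the events and operations with sites in the subtree of $R$ since $R$ was last reset.

```
procedure MAIN;
    for all regions: w ← 0; L ← I/T²; S ← 0; M ← 0;
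    balance all inner regions, bottom-up;  FLUSH(root);
    while some event has positive rate do
        wait for the next event and perform it;
        for each inner R at or above its site, bottom-up, do
            if counter(R) ≥ 2^level(R) then FLUSH(R);

procedure FLUSH(R);
    FLUSH each inner child of R;
    DELIVER(R);  BALANCE(R);
    while some Q strictly below R has an unsettled pair u,v with
          ‖χ_uv‖_Q ≤ 1/T  or  δ_Q(u,v) < Γ·2^(level(Q)+1)·‖χ_uv‖_Q  do
        if ‖χ_uv‖_Q ≤ 1/T then SETTLE(Q,u,v) else HEAT(Q,u,v);
        BALANCE the ancestors of Q, from its parent up to R;
    reset R and all inner regions below it (counters ← 0);
    record μ_Q and δ_Q for every Q strictly below R;
```

*Figure 1: The process. Ties are broken by a fixed rule.*

Write $\bar\mu_Q,\bar\delta_Q$ for the recorded values, which date from the last reset of the parent of $Q$. Between flushes, $\mu_Q,\delta_Q$ denote the values at the last reset of $Q$ itself if $Q$ is inner, and the current values if $Q$ is a leaf. For $Q$ of level $j$, every unsettled pair satisfies

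$$\bar\delta_Q(u,v)\ \ge\ \Gamma2^{j+1}\|\chi_{uv}\|_Q\ >\ 1/T.\tag{3}$$

**Events.** Each possible event has an independent exponential clock whose rate depends on the state. For $z>0$, let $\tau(z)$ be the power of two in $(1/(2z),1/z]$.

For an arc $e$ of a leaf $C$, define the *suggested flow* $f_e$ and a function $\kappa_e$ by

$$f_e=c_e,\ \ \kappa_e(y)=(a_e-y(e))_+\ \text{ if }\mu_C(e)>a_e;\qquad f_e=0,\ \ \kappa_e(y)=(y(e)-a_e)_+\ \text{ otherwise.}$$

Let $y_C=y^*+\nabla\varphi_C(x_C)$. This is the almost surely unique maximizer in the definition of $\varphi_C(x_C)$. Put $k_e=\mathbf E\,\kappa_e(y_C)$, and call $e$ *doubtful* if $k_e>|\mu_C(e)-a_e|$. A doubtful arc has a *kink event*, with site $C$ and rate $c_e/\tau(k_e)$. It adds $\tau(k_e)\kappa_e$ to $M_C$.

To define pushes we need two graphs.

- $G_Q$ is the union of the complete graphs on $V(C)$, with lengths $\bar\delta_C$, over the leaves $C$ in the subtree of $Q$.
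- $H_R$, for inner $R$, is the union of the complete graphs on $\partial Q$, with lengths $\bar\delta_Q$, over the children $Q$ of $R$. It is a connected graph on $I_R$.

Put $b_Q=\sum_{e\in Q}f_e\chi_e$. Apply Claim 3 to $G_Q$ with $X=\partial Q$. Let $P_Qb$ be $b$ minus the divergence of the flow assigned to $b$. The linear map $P_Q$ takes values in $\mathbf R_0(\partial Q)$ and fixes every force in that space. Now route

$$\textstyle\sum_{Q\text{ child of }R}P_Qb_Q-P_Rb_R\tag{4}$$

in $H_R$, using Claim 3 with $X=\emptyset$, and call the resulting flow $g_R$. Suppose $g_R$ sends $g>0$ units from $u$ to $v$ along an edge belonging to the child $Q$, and that this pair is unsettled in $Q$. Then there is a *push event* with site $R$ and rate $g/\tau$, where $\tau=\tau(\bar\delta_Q(u,v))$. It puts the force $-\tau\chi_{uv}$, addressed to $Q$, in the queue of $R$.

**Remark:** Apart from the term $-\langle x,y^*\rangle$ and an additive constant, $\varphi_Q(x)$ is determined by the list of past events and the numbers $y^*(u,v)$ for settled pairs. This is clear at a leaf and follows from (2) at an inner region. Hence the splitting rules, the $\mu_Q$, the $\delta_Q$ and the charges can be computed from these data, without the capacities. When the actual algorithm settles a pair, it takes the integer nearest to $\mu_Q(u,v)$ as the value of $y^*(u,v)$. We analyze the *ideal* process, which is given the true value. Lemma 3 shows that the two agree with high probability.

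## 4. Correctness of the Algorithm

We first show that the process is well defined and that recorded labels remain accurate.

**Claim 4:** The minimum defining a balanced region is attained. If $Q$ is balanced, then $\varphi_Q$ is convex, and all label differences of $y^*+\nabla\varphi_Q$ are at most $2nW$. If $R$ is inner and balanced, there is a labeling of $I_R$ that restricts to $\mu_Q$ on $\partial Q$ for every child $Q$, and to $\mu_R$ on $\partial R$. Moreover, $\delta_R$ is at most the shortest-path metric generated by the children's $\delta_Q$.

**Proof:** Inductively, $\varphi_Q$ is convex, is invariant under translation by some subspace, and grows at least linearly with the distance from that subspace. At a leaf the subspace is $S_C$, since $y^*$ satisfies the inequality constraints with slack $W$. These properties survive Gaussian smoothing, sums, and minimization under linear constraints. Condition (2) is feasible because $R$ is connected. So the minimum is attained. The least-norm minimizer grows at most linearly in $x$, so all our expectations exist.

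The $F_Q$ are differentiable. A Lagrange multiplier for (2) therefore gives a labeling $y^x$ of $I_R$ with

$$y^*+\nabla F_Q(\lambda_Q(x))=y^x\quad\text{on }\partial Q$$

for every child $Q$. The restriction of $y^x-y^*$ to $\partial R$ is a subgradient of $\varphi_R$ at $x$, and so equals its gradient almost everywhere. By induction, label differences are at most $2W$ times the hop distance in $G_R$.

The required labeling is $\mu=\mathbf E\,y^{x_R}$. For $u,v\in\partial Q$, Jensen's inequality gives $\mathbf E|y^{x_R}(u,v)-\mu(u,v)|\le\delta_Q(u,v)$. For $u,v\in\partial R$, it shows that the same expectation is at least $\delta_R(u,v)$. The triangle inequality completes the proof. •

**Claim 5:** Each $Q$ is heated $O(K^5|\partial Q|)$ times, and the trace of $L_Q$ stays polynomial. Every flush terminates.

**Proof:** A heating multiplies $\det L_Q$ by $1+K^{-4}$. It adds at most $2T^2$ to the trace, since $\|\chi_{uv}\|_Q>1/T$. After $k$ heatings,

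$$(1+K^{-4})^k\le\big(T^2(1+2kT^2)\big)^{|\partial Q|},$$

which gives the bound on $k$. There are at most $|\partial Q|$ settlements in $Q$. •

**Claim 6:** Let $\|h\|_Q\le1/K$. Let $D$ be a function on $\mathbf R_0(\partial Q)$ whose absolute value or Lipschitz constant is polynomially bounded. For every point $p$,

$$|\mathbf ED(p+h+\zeta_Q)-\mathbf ED(p+\zeta_Q)|=O(K\|h\|_Q)\,\big(\mathbf E|D(p+\zeta_Q)|+\varepsilon\big).\tag{5}$$

If $Q$ is balanced, put $\sigma=\mathbf E|\langle h,Y_Q-\mu_Q\rangle|$ and $\theta_h=F_Q(\lambda_Q+h)-F_Q(\lambda_Q)-\langle h,\mu_Q-y^*\rangle$. Then

$$\mathbf E|\theta_h|=O(\sigma+\varepsilon),\qquad|\mathbf E\theta_h|=O(K\|h\|_Q)(\sigma+\varepsilon).\tag{6}$$

**Proof:** Shifting the Gaussian by $h$ multiplies its density by $\ell=\exp(\|h\|\xi-\|h\|^2/2)$, where $\xi$ is standard normal. When $|\xi|\le K$, we have $|\ell-1|=O(K\|h\|)$. The part of $\ell-1$ on $|\xi|>K$ has $L^2$ norm at most $\|h\|e^{-\Omega(K^2)}$. The $L^2$ norm of $D(p+\zeta_Q)$ exceeds its $L^1$ norm by at most a polynomial. Cauchy–Schwarz now gives (5).

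For (6), take $D(p)=\langle h,y^*+\nabla\psi_Q(p)-\mu_Q\rangle$. It is polynomially bounded by Claims 4 and 5, and

$$\theta_h=\int_0^1\mathbf E_{\zeta_Q}D(\lambda_Q+w_Q+sh+\zeta_Q)\,ds .$$

Without the shift $sh$, the variable $D(\lambda_Q+w_Q+\zeta_Q)$ has mean zero and mean absolute value $\sigma$. Apply (5) and average over $\lambda_Q$. •

**Claim 7:** There is $\eta=O(K/\Gamma)$ such that, between events, every non-root $Q$ and all $u,v\in\partial Q$ satisfy

$$|\mu_Q(u,v)-\bar\mu_Q(u,v)|+|\delta_Q(u,v)-\bar\delta_Q(u,v)|\le\eta\,\bar\delta_Q(u,v).$$

**Proof:** For a settled pair both sides are zero. Otherwise let $j$ be the level of $Q$. Since the last reset of the parent, nothing has changed in $w_Q$, $L_Q$, $S_Q$ or the law of $\lambda_Q$. Let $D$ be the change in $\varphi_Q$ from that reset to the moment at which $\mu_Q$ is defined. It is a difference of balanced functions, so its Lipschitz constant is polynomial. Its spread is less than $2^{j+1}$, since the parent's counter is.

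Apply (5) to $D-\mathbf ED(x_Q)$ with the Gaussian $\zeta'_Q$, and let $h$ tend to zero in the direction $\chi_{uv}$. Averaging over $p=\lambda_Q+w_Q+\zeta_Q$ shows that $Y_Q(u,v)$ has changed in $L^1$ by

$$O(K\|\chi_{uv}\|_Q)(2^{j+1}+\varepsilon).$$

By (3), this is $O(K/\Gamma)\,\bar\delta_Q(u,v)$. •

**Claim 8:** Between events, $\bar\delta_Q\le2\,\mathrm{dist}_{G_Q}$ on $\partial Q$, and $\mathrm{dist}_{H_R}\le2\,\mathrm{dist}_{G_R}$ on $I_R$.

**Proof:** We prove the first bound with factor $(1-\eta)^{-j}\le2$ at level $j$. At a leaf it holds with equality. A path of $G_R$ between vertices of $I_R$ breaks into pieces, each inside some $G_Q$ and with both ends in $\partial Q$. So the bound for the children gives the second inequality, with the same factor. Claims 7 and 4 then give $(1-\eta)\bar\delta_R\le\delta_R\le\mathrm{dist}_{H_R}$. •

The next lemma shows that events make progress. Assign *values* to events as follows:

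- a kink has value $\tau(k_e)(\kappa_e(y^*)-k_e/2)$;
- a push of $-\tau\chi_{uv}$ to $Q$ has value $-\tau\langle\chi_{uv},\bar\mu_Q-y^*\rangle$.

Put $\rho_e=|f_e-f^*_e|$. With $C$ denoting the leaf of $e$, define

$$A=\sum_e\rho_e\,\bar\delta_C(e),\qquad B=\sum_{e\text{ doubtful}}c_ek_e,\qquad B'=\sum_e\rho_e\,|\mu_C(e)-a_e| .$$

**Lemma 1:** Between events, the total rate is $O(K^3)(A+B)$. The sum of rate times value over all possible events is at most $-(A+B)/20$.

**Proof:** *The leaves.* We have $\mathbf E|y_C(e)-a_e|=|\mu_C(e)-a_e|+2k_e$. By Claim 7 and Jensen's inequality,

$$\bar\delta_C(e)\le2\,\mathbf E|y_C(e)-\mu_C(e)|\le8\max\{|\mu_C(e)-a_e|,\,k_e\}.\tag{7}$$

Hence $A\le8(B+B')$. Checking the two cases in the definition of $f_e$ against (1) gives

$$(f_e-f^*_e)(\mu_C(e)-y^*(e))=\rho_e|\mu_C(e)-a_e|+c_e\kappa_e(y^*).\tag{8}$$

*The rates.* Put $b^*_Q=\sum_{e\in Q}f^*_e\chi_e$ and $r_Q=P_Q(b_Q-b^*_Q)$. Since $f^*$ is a circulation, $b^*_Q$ is supported on $\partial Q$ and is fixed by $P_Q$. Thus the force (4) equals $\sum_Qr_Q-r_R$.

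Let $A_Q$ be the part of the sum $A$ coming from arcs of $Q$. Then $|b_Q-b_Q^*|_{G_Q}\le A_Q$, so Claim 3 gives

$$|r_Q|_{G_Q}=O(K)A_Q.\tag{9}$$

Decompose the corresponding flows into paths and use Claim 8. This shows that (4) has $H_R$-norm $O(K)A_R$, so $g_R$ has cost $O(K^2)A_R$. The pushes at $R$ have total rate at most twice this cost. Summing over the $K$ levels gives $O(K^3)A$. The kinks have total rate at most $2B$.

*The values.* Let $h_Q$ be the divergence of the part of $g_R$ on the edges of the child $Q$. On settled pairs $\bar\mu_Q$ agrees with $y^*$. So the pushes at $R$ contribute exactly $-\sum_Q\langle h_Q,\bar\mu_Q-y^*\rangle$. Using the common labeling of Claim 4 from the last reset of $R$,

$$\sum_Q\langle h_Q,\bar\mu_Q-y^*\rangle=\sum_Q\langle r_Q,\bar\mu_Q-y^*\rangle-\langle r_R,\mu_R-y^*\rangle .$$

Sum this over all inner $R$. Since $r_{\rm root}=0$, the result is

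$$\sum_{C\text{ leaf}}\langle r_C,\mu_C-y^*\rangle+\sum_{Q\ne\text{root}}\langle r_Q,\bar\mu_Q-\mu_Q\rangle .$$

By (8), the first sum is $B'+\sum_ec_e\kappa_e(y^*)$. By (9) and Claims 7 and 8, the second has absolute value $O(\eta K^2)A=o(1)A$. The kinks contribute at most $\sum_ec_e\kappa_e(y^*)-B/2$. Altogether, the sum of rate times value is at most

$$-B'-B/2+o(1)A\ \le\ -(A+B)/18+o(1)A .\quad\bullet$$

**Lemma 2:** When the process stops, $f^*_e=f_e$ on every arc, except possibly on arcs that are settled in their leaf and have $y^*(e)=a_e$. On those arcs, conservation determines $f^*$.

**Proof:** All rates are zero, so $A=0$ by Lemma 1. By (3), $\rho_e=0$ on unsettled arcs. A settled arc has $\mu_C(e)=y^*(e)$, so (1) gives $f_e=f^*_e$ unless $y^*(e)=a_e$. The remaining arcs form a forest. •

## 5. Analysis and Implementation Details

### 5.1. Bound on the Number of Events

**Claim 9:** The operations have the following effects.

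(a) A kink changes $\Psi$ by at most its value, and the operation has charge $O(1)$.

(b) Suppose DELIVER$(R)$ delivers $p$ pushes, and charge $q$ has accrued strictly below $R$ since its last reset. Then $\Psi$ changes by at most the sum of the values of these pushes plus $O(K/\Gamma)(p+q)$. The charge is $O(p+qK/\Gamma)$.

(c) BALANCE and SETTLE do not increase $\Psi$. Call the decrease the *gain*. The charge is at most twice the gain.

(d) All heatings together have charge $O(\Lambda)$ and increase $\Psi$ by $O(\Lambda)$, where $\Lambda=K^{12}n$.

**Proof:** (a) Write $\tau=\tau(k_e)$ and $\kappa_e(y)=(\langle\chi,y\rangle-a)_+$, where $\chi=\pm\chi_e$. Let $y(x)$ be a maximizer for $\varphi_C(x)$ before the kink. The new function is $\varphi_C(x)+\tau\kappa_e(y^*)-\theta(x)$, where

$$\tau\kappa_e(y(x-\tau\chi))\le\theta(x)\le\tau\kappa_e(y(x)).$$

The upper bound comes from trying $y(x)$ in the new maximum. For the lower bound, put $y'=y(x-\tau\chi)$ and consider any feasible $y$. If $\langle\chi,y\rangle\ge\langle\chi,y'\rangle$, then $y$ pays a penalty of at least $\tau\kappa_e(y')$. Otherwise its old objective is below that of $y'$ by at least $\tau\langle\chi,y'-y\rangle\ge\tau(\kappa_e(y')-\kappa_e(y))$. This proves the lower bound.

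A doubtful arc is unsettled, since a settled arc has $k_e=0$. So (7) and (3) give $k_e>1/(8T)$ and $\|\tau\chi\|_C\le8/\Gamma$. Now (5) yields $\tau k_e/2\le\mathbf E\theta(x_C)\le\tau k_e\le1$. Since $\theta\ge0$, both assertions follow.

(b) Let $R$ have level $j$, so that $p\le2^j$. Suppose a child $Q$ receives $p_Q\ge1$ pushes with sum $h$. By (3), $\|h\|_Q\le1/\Gamma$. The contribution of $Q$ to the change in $\varphi_R(x_R)$ is $F_Q(\lambda_Q+h)-F_Q(\lambda_Q)$.

Write $F_Q=F_Q^0+F_Q^1$, where $F^0_Q$ is the function at the last reset of $R$. To $F^0_Q$ apply (6). Here $\sigma\le p_Q$, and $\langle h,\bar\mu_Q-y^*\rangle$ is the sum of the values of the pushes. So this part has spread $O(p_Q)$, and its mean differs from that sum by $O(K/\Gamma)p_Q$.

The function $F^1_Q$ is the smoothing of the change in $\varphi_Q$. That change is a difference of balanced functions, because $Q$ has just been flushed or is a leaf. Its spread is at most the charge $q_Q$ accrued in the subtree of $Q$. Subtract its mean and apply (5). This part has mean absolute value $O(K/\Gamma)(q_Q+\varepsilon)$. Now sum over the children.

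(c) Both operations decrease $\varphi$ at their site pointwise.

(d) Heating a region $Q$ of level $j$ replaces $F_Q(\lambda)$ by $\mathbf EF_Q(\lambda+\sqrt2\,\xi h)$, with $\xi$ standard normal. The linear term in (6) averages to zero. For $|\xi|\le K/2$, (6) applies with $\sigma=O(|\xi|\Gamma2^j)$, by the condition that triggered the heating. Larger $|\xi|$ contribute $\varepsilon$, because $F_Q$ has a polynomial Lipschitz constant and $h$ has polynomial length.

So the change has mean absolute value $O(\Gamma2^j)$. By Claims 5 and 2, the total is $\sum_jO(K^5\cdot n2^{-j}\cdot\Gamma2^j)=O(\Lambda)$. •

**Theorem 1:** Under the promise of Claim 1, the ideal process stops almost surely. Its expected total charge and expected total gain are $O(K^{15}n)$. In particular, the expected number of events is $\tilde O(n)$.

**Proof:** Run the process until it stops or reaches an arbitrary fixed number of events, and then flush the root. Let $N$ be the number of events, $Z$ the total charge and $\Delta$ the total gain. Only finitely many histories are possible, so all expectations are finite.

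Each charge is counted in the quantity $q$ of Claim 9(b) at most once per level. Therefore $Z=O(N+\Delta+\Lambda)+O(K^2/\Gamma)Z$, which gives

$$Z=O(N+\Delta+\Lambda).$$

After the initial balancing, $\Psi\le1$. Indeed, $\varphi_C(0)=0$ at each leaf, the zero splitting is feasible, and each of the $O(nK)$ smoothings adds $O(n^2W/T)$. At the end all pushes have been delivered, so Claim 9 gives

$$0\le\Psi\le\sum(\text{values of events})-\Delta+O(\Lambda)+O(K^2/\Gamma)Z .$$

By Lemma 1, the expected value of each event, given the past, is at most $-c/K^3$ for a constant $c>0$. Taking expectations,

$$cK^{-3}\,\mathbf EN+\mathbf E\Delta\le O(\Lambda)+O(K^{-4})(\mathbf EN+\mathbf E\Delta).$$

Hence $\mathbf EN=O(K^3\Lambda)$, $\mathbf E\Delta=O(\Lambda)$ and $\mathbf EZ=O(K^3\Lambda)$. These bounds do not depend on the cutoff, and the final flush only adds charge and gain. Let the cutoff tend to infinity. •

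**Lemma 3:** With probability $1-O(1/n)$, every settlement of the ideal process has $|\mu_Q(u,v)-y^*(u,v)|<1/2$.

**Proof:** After SETTLE$(Q,u,v)$, the new $\varphi_Q(x)$ is at most the old $\varphi_Q(x+s\chi_{uv})$ for every real $s$. Suppose the inequality of the lemma fails. Choose $h=\pm\sqrt T\chi_{uv}$ with $\langle h,\mu_Q-y^*\rangle\le-\sqrt T/2$. Then $\|h\|_Q\le T^{-1/2}$, and Claim 4 gives $\sigma=O(nW\sqrt T)$.

By (6), the gain is at least $\sqrt T/2-O(KnW)\ge n^3$. By Theorem 1 and Markov's inequality, such a gain occurs with probability $O(1/n)$. •

### 5.2. Distributed Implementation

The root of a region's spanning tree is its *leader*. Regions of one level are arc-disjoint, so they can use their trees simultaneously. With pipelining, a region of level $j$ can broadcast $\tilde O(2^j)$ numbers, or compute that many sums, in $\tilde O(2^j)$ rounds. It can also collect the $2^j$ smallest of a set of keys in that time.

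**Claim 10:** Consider $\tilde O(2^j)$ real vectors of polynomial dimension. Suppose each is a sum of shares held by the processors of a region of level $j$. In $\tilde O(2^j)$ rounds the leader can learn, for each vector, one chosen coordinate exactly and the $\ell_1$ norm of one chosen block of coordinates within a factor $1\pm O(K^{-2})$. The error probability is $n^{-c}$, for any desired constant $c$.

**Proof:** A coordinate is a sum. For norms we use Indyk's sketch [Ind 2006]. If $r$ has independent standard Cauchy entries and $v\neq0$, then $\langle r,v\rangle/\|v\|_1$ is standard Cauchy. Its absolute value has median 1.

The slabs $\{r:|\langle r,v\rangle|\le t\}$ have polynomial VC dimension. By uniform convergence [VC 1971], there is a fixed list of polynomially many vectors $r$ that reproduces the probability of every slab within $K^{-2}$. Its entries can be taken polynomially bounded. We round them to $O(\log K)$ binary places, which changes $\langle r,v\rangle$ by at most $K^{-2}\|v\|_1$.

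The leader broadcasts $K^{O(1)}$ random indices into this list and collects the sums $\langle r,v\rangle$. It takes the median of their absolute values. •

A *period* of an inner region runs from a reset until its next flush, supposing that no ancestor is flushed in the meantime. A period of a leaf ends with its next event. A period is infinite if all rates in the subtree become zero first. A period at level $j$ contains at most $2^j$ events. If it is finite, it adds at least $2^j$ to the parent's counter.

**Lemma 4:** Suppose the processors of a region $R$ of level $j$ know the state of its subtree and the law of $x_R$ at the start of a period. In $\tilde O(2^j)$ rounds they can generate the period, so that all of them learn its events and their times. The simulation is exact outside an event of probability $n^{-c}$, for any desired constant $c$.

**Proof:** In a leaf, the tail of each arc computes the arc's rate and draws an exponential time. The earliest arc is broadcast, together with its cost and its time.

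Let $R$ be inner. Until $R$ is flushed, the subtrees of its children evolve independently of each other and of the pushes at $R$, which only wait in the queue. We proceed in three steps.

1. Each child generates two consecutive periods, recursively. The earliest $2^j$ of all these events are collected and broadcast in $R$. The list is cut at the first event that brings the counter of $R$ to $2^j$, if there is one. No earlier event is missing, since two finite periods of one child already supply that much charge.

2. The list divides time into at most $2^j+1$ intervals, and every processor of $R$ can compute the state in each of them. Within an interval, the signed rates of the pushes at $R$ form a constant vector $v$. This vector is a known linear function of the suggested flows $f_e$. Each processor therefore holds a share of $v$, coming from the arcs that leave it. The leader generates the first $2^j$ pushes as described below.

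3. The leader merges the two lists, cuts the result at the event that triggers FLUSH$(R)$, if there is one, and broadcasts it. Every processor recomputes the state from the retained events and discards the rest.

The cut in step 3 is made at a stopping time, and the clocks are memoryless. So the next period may use fresh randomness.

For step 2, the leader estimates $\|v\|_1$ in every interval and lets $\nu$ be twice the estimate. It generates *proposals* as a Poisson process of rate $\nu$, interval by interval. For each proposal it chooses a coordinate by repeatedly halving the set of coordinates. Each half is chosen with probability proportional to an estimate of its norm.

After $O(K)$ halvings the leader reaches a coordinate $i$, and it knows the product $\pi_i$ of the probabilities it used. If the estimates are accurate, then $\pi_i=(1\pm o(1))|v_i|/\|v\|_1$. The leader learns $v_i$ exactly and accepts the proposal with probability $|v_i|/(\nu\pi_i)\in[1/3,2/3]$. Conditional on the estimates, push $i$ then occurs at rate exactly $|v_i|$.

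With high probability, the first $O(2^jK)$ proposals contain $2^j$ accepted ones or exhaust the intervals. All proposals are processed together, using $O(K)$ applications of Claim 10.

The number of rounds satisfies $t_j\le2t_{j-1}+2^jK^{O(1)}$, so $t_j=\tilde O(2^j)$. Only polynomially many estimates are made, so a union bound controls the error. •

**Theorem 2:** Consider a connected synchronous network with arbitrary positive real capacities. Let messages hold $O(\log n)$ bits and $O(1)$ real numbers, and let local computation and memory be unrestricted. With probability at least $1-1/n$, an exact maximum flow can be computed in $\tilde O(n)$ rounds with $\tilde O(n^2)$ messages. The same holds for a minimum-cost circulation with polynomially bounded integer costs.

**Proof:** Apply Claims 1 and 2. The initial state is known to all processors. Generate periods of the root by Lemma 4 until an infinite one is found. Each takes $\tilde O(n)$ rounds, and each finite one has charge at least $2^K\ge n$. By Theorem 1 and Markov's inequality, $O(K^{15})$ periods suffice with probability $9/10$. We abandon the run if more are needed.

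If a wrong settlement makes some step undefined, the region concerned generates no further events. This can affect only events later than that settlement. So the retained events follow the ideal process up to its first wrong settlement, and by Lemma 3 there is probably none.

By Lemma 2, the processors now know $f^*$ outside a forest that they can identify. They find the remaining flows by eliminating the forest's leaves, in $O(n)$ rounds.

One run therefore succeeds with probability at least $2/3$. Perform $O(K)$ runs and keep the feasible circulation of least original cost. During the simulation, each round uses only the spanning trees of a single level, which have $O(n)$ edges in all. This gives the message bound. •

A minimum cut follows from one search of the residual graph, in $O(n)$ further rounds.

### 5.3. Integer Capacities

The algorithm does not depend on hiding information in the digits of real numbers.

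**Theorem 3:** If the capacities are integers at most $U$, Theorem 2 holds with messages of $O(\log nU)$ bits. The bounds on rounds and messages do not depend on $U$.

**Proof:** Every nonzero length used in Claim 3 lies between $1/T$ and a polynomial, so every tree has polynomial stretch. By Hoeffding's inequality, an average of polynomially many trees achieves the bound of Claim 3. We take their number to be a power of two. The weights $\tau$ are powers of two between an inverse polynomial and a polynomial. Thus every linear form we transmit has dyadic coefficients of $O(\log n)$ bits, and its value has $O(\log nU)$ bits.

Every nonzero rate lies between $n^{-O(1)}$ and $Un^{O(1)}$. Measure time in ticks of length $1/(Un^c)$, for a large constant $c$. Replace each clock by independent trials, one per tick, with success probability equal to its rate times the tick length. The distribution of the event sequence changes only through the possibility that two clocks ring in the same tick. A run has polynomially many rings, so this has probability $O(1/n)$.

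With high probability every finite waiting time is polynomially bounded. A time therefore takes $O(\log nU)$ bits. •

## 6. Conclusions

With randomization and unrestricted local resources, the worst-case round complexity of exact max-flow is $\tilde\Theta(n)$, independently of the capacities. Along the way, the whole network synchronizes only a polylogarithmic number of times.

The bound concerns communication only. Each processor keeps a list of $\tilde O(n)$ events and evaluates nested Gaussian integrals and convex minima determined by it. For each $n$ these computations amount to a finite table, but we give no polynomial bound on their time or space. It remains open whether $\tilde O(n)$ rounds can be achieved for real capacities deterministically, with efficient local computation, or with Goldberg's constant storage per edge.
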